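# An Integral Test for Local Regret in Online Non-Convex Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jia, Wang and Chen gave two guarantees for online bilevel optimization: local regret $O(1+V_T)$ with $O(T\log T)$ queries, and local regret $O(1+V_T+S_T)$ with $O(T)$ queries. Here $V_T$ is the variation of the objective and $S_T=H_{2,T}+E_{2,T}$ is the drift of the subproblems. We determine how far the second guarantee can be improved. For nondecreasing $\psi$ with $\psi(z)/z$ nonincreasing, a deterministic algorithm with $O(T)$ queries and regret
$$O\Big((1+V_T)\,\psi\Big(1+\frac{S_T}{1+V_T}\Big)\Big)$$
exists if and only if $\int_1^\infty \frac{dz}{z\psi(z)}<\infty$. Thus the linear dependence on the drift can be reduced to $\log^{1+\epsilon}$, but not to $\log$. The obstruction is present even when the upper-level function and the inner Hessian never change. Randomized algorithms obey a different law: they attain $\psi=\log$ with $O(T)$ expected queries, whereas deterministic algorithms need $\Theta(T\log\log T)$. These results follow from matching upper and lower bounds on the query cost of every monotone $\psi$, for both classes of algorithms.

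## 1 Introduction

Online bilevel optimization (OBO) models a learner whose loss depends on the solution of a changing auxiliary problem. In round $t$ the learner chooses $x_t\in\mathcal X\subseteq\mathbb R^{d_1}$ and is evaluated on
$$F_t(x):=f_t(x,y_t^*(x)),\qquad y_t^*(x):=\operatorname*{argmin}_{y\in\mathbb R^{d_2}}g_t(x,y),\tag{1}$$
where $g_t$ is strongly convex in $y$ and $f_t$ need not be convex.

Jia, Wang and Chen [1] proposed two algorithms for the standard local regret of (1). AOBO attains the optimal regret $O(1+V_T)$, at a cost of $O(T\log T+H_{2,T})$ queries. The single-loop method FSOBO makes $O(T)$ queries, but its bound contains the additional term $S_T:=H_{2,T}+E_{2,T}$. Write
$$\nu:=1+V_T,\qquad \zeta:=1+S_T/\nu .$$
The two regret bounds are then $O(\nu)$ and $O(\nu\zeta)$. The ratio $\zeta$ can be of order $T$, since the subproblems may move while $F_t$ stays fixed [2].

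In this work we ask which functions $\psi(\zeta)$ can replace $\zeta$, and at what query cost. The learner knows neither $V_T$ nor $S_T$. For streams with $S_T=O(T)$, we show that the cost is
$$T\int_1^T\frac{dz}{z\psi(z)}\quad\text{(deterministic)},\qquad\qquad T\sup_{1\le z\le T}\frac{\ln z}{\psi(z)}\quad\text{(randomized)},$$
up to constant factors and an additive $O(T)$. Table 1 lists the main cases.

**Table 1.** Queries needed for a given regret bound when $S_T=O(T)$. The last two columns follow from Theorems 3.1, 3.2, 4.1 and 4.2.

| Regret bound | Known from [1] | Deterministic | Randomized |
|---|---|---|---|
| $O(\nu\zeta)$ | $O(T)$ | $O(T)$ | $O(T)$ |
| $O(\nu\ln^{1+\epsilon}(e\zeta))$ | $O(T\log T)$ | $O(T)$ | $O(T)$ |
| $O(\nu\ln(e\zeta))$ | $O(T\log T)$ | $\Theta(T\log\log T)$ | $O(T)$ |
| $O(\nu\ln^{p}(e\zeta))$, $0<p<1$ | $O(T\log T)$ | $\Theta(T\log^{1-p}T)$ | $\Theta(T\log^{1-p}T)$ |
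| $O(\nu)$ | $O(T\log T)$ | $\Theta(T\log T)$ | $\Theta(T\log T)$ |

Our main result is the deterministic lower bound. To exclude small changes of the objective, an algorithm must regularly solve a subproblem to high accuracy. To exclude large changes it needs less accuracy, but it must look more often. We show that a deterministic algorithm pays the sum of these costs over all scales, even on a stream with $F_t\equiv0$. Each of $H_{2,T}$ and $E_{2,T}$ forces this payment separately. A randomized algorithm can estimate the relevant scale as it runs, and pays only the largest of the costs.

### 1.1 Related Work

**Online Bilevel Optimization.** Window-averaged regret was studied in [3, 4, 5], and the unaveraged regret used here in [6, 1, 2]. The closest work is [1]. Its $\Omega(1+V_T)$ bound, modeled on the single-level bound of Guan, Zhou and Liang [7], concerns regret and does not limit the number of queries. The $O(T)$-query guarantees for unaveraged regret in [1, 2, 6] are all at least linear in the drift terms.

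**Oracle Lower Bounds.** Chen, Ji and Zhang [8] study the role of the condition number in offline bilevel optimization. Dereziński, Epperly and Meyer [9] and Shamir [10] prove tight randomized lower bounds for solving one linear system. We need an estimate for many right-hand sides with unequal accuracies. We derive it by the hidden random matrix method of Simchowitz, El Alaoui and Recht [11]. Modifying a function away from the queried points is a classical technique [12].

**Inexact Gradients and Scheduling.** Our acceptance rule is a relative-error test in the style of Carter [13]. Computable hypergradient error bounds appear in [14]. The integral test is an analogue of Kraft's inequality for codes of the integers [15]. Our deterministic schedule is rate-monotonic scheduling [16], and inspecting random rounds is familiar from label-efficient prediction [17].

## 2 Preliminaries

### 2.1 Notations and Assumptions

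The set $\mathcal X$ is closed and convex, with Euclidean projection $\mathcal P_{\mathcal X}$. A *stream* is a sequence $(f_t,g_t)_{t\le T}$, fixed in advance. We use the assumptions of [1], for every $t$.

**Assumption 2.1.** The function $g_t(x,\cdot)$ is $\mu_g$-strongly convex.

**Assumption 2.2.** The maps $f_t$, $\nabla f_t$ and $\nabla_yg_t$ are Lipschitz with constants $L_{f,0}$, $L_{f,1}$ and $L_{g,1}$. The maps $\nabla^2_{xy}g_t$ and $\nabla^2_{yy}g_t$ are $L_{g,2}$-Lipschitz.

**Assumption 2.3.** $|F_t|\le Q$ on $\mathcal X$.

Let $\kappa=L_{g,1}/\mu_g$. It is known that $y_t^*$ is $\kappa$-Lipschitz and that $\nabla F_t$ is $L_F$-Lipschitz, where $L_F$ depends only on the constants above ([18]; [1, Lemmas B.1 and B.2]). Moreover,
$$\nabla F_t(x)=\nabla_xf_t-\nabla^2_{xy}g_t\,v_t^*(x),\qquad v_t^*(x):=(\nabla^2_{yy}g_t)^{-1}\nabla_yf_t,$$
with all derivatives taken at $(x,y_t^*(x))$. In particular, $\|v_t^*\|\le L_{f,0}/\mu_g$ and $\|\nabla F_t\|\le(1+\kappa)L_{f,0}$.

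Our lower bounds use only *normalized* streams. These have $\mathcal X=\mathbb R^{d_1}$ and $\|y_t^*(x)\|\le1$, and they satisfy the assumptions with $\mu_g=1$ and all other constants equal to $10$.

### 2.2 Online Bilevel Optimization

Fix $0<\gamma\le1/(4L_F)$. The local regret is
$$\mathrm{Reg}(T):=\sum_{t=1}^T\|G_t(x_t)\|^2,\qquad G_t(x):=\frac{x-\mathcal P_{\mathcal X}(x-\gamma\nabla F_t(x))}{\gamma}.$$
On normalized streams $G_t=\nabla F_t$, so the lower bounds hold for every $\gamma$. The variation measures are
$$V_T:=\sum_{t=2}^T\sup_x|F_t-F_{t-1}|,\qquad H_{2,T}:=\sum_{t=2}^T\sup_x\|y_t^*-y_{t-1}^*\|^2,$$
$$E_{2,T}:=\sum_{t=2}^T\Big(\sup_{x,y}\|\nabla^2_{yy}g_t-\nabla^2_{yy}g_{t-1}\|^2+\sup_{x,y}\|\nabla_yf_t-\nabla_yf_{t-1}\|^2\Big).$$

The letter $C$ denotes constants that depend only on the constants in the assumptions, on $\gamma$, and on a bound for $\|y_1^*(x_1)\|$. They do not depend on $T$, $\psi$ or the dimensions.

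### 2.3 Query-Based Algorithms and Regret Profiles

After choosing $x_t$, an algorithm may query any round $u\le t$. A *query* $(u,x,y,v)$ returns
$$f_u,\quad g_u,\quad\nabla f_u,\quad\nabla g_u,\quad\nabla^2_{xy}g_u\,v,\quad\nabla^2_{yy}g_u\,v\qquad\text{at }(x,y).$$
Queries and decisions are arbitrary measurable functions of earlier answers and, for randomized algorithms, of a random seed. There is no linear-span restriction.

**Definition 2.4 (Regret Profile).** Let $\psi:[1,Z]\to[1,\infty)$ be nondecreasing. An algorithm has *profile $\psi$* if, on every stream,
$$\mathbb E\,\mathrm{Reg}(T)\le\psi(z)\Big(1+V_T+\frac{S_T}{z}\Big)\qquad\text{for all }z\in[1,Z].\tag{2}$$
We allow $Z=\infty$, meaning the range $[1,\infty)$. Define
$$I(\psi):=\int_1^Z\frac{dz}{z\psi(z)},\qquad J(\psi):=\sup_{1\le z\le Z}\frac{\ln z}{\psi(z)}.$$

If $\zeta\le Z$, taking $z=\zeta$ in (2) gives regret at most $2\nu\psi(\zeta)$. Conversely, if $\psi(z)/z$ is nonincreasing on $[1,\infty)$, then the regret bound $\nu\psi(\zeta)$ implies (2), because
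$$\nu\psi(\zeta)\le\nu\psi(z)\max\{1,\zeta/z\}\le\psi(z)(\nu+S_T/z).\tag{3}$$
When $S_T=O(T)$, the range $Z=T$ suffices, since $S_T/T=O(1)$.

## 3 Online Bilevel Optimization with Deterministic Queries

### 3.1 Multi-Rate Online Bilevel Optimizer

Like FSOBO, our algorithm tracks $w_t^*(x):=(y_t^*(x),v_t^*(x))$ with one step per round. For $w=(y,v)$ and $\alpha=1/L_{g,1}$, this step is
$$\Psi_{t,x}(w):=\Big(y-\alpha\nabla_yg_t(x,y),\ \ v-\alpha\big(\nabla^2_{yy}g_t(x,y)v-\nabla_yf_t(x,y)\big)\Big).$$
Put
$$L':=L_{f,1}+\frac{L_{g,2}L_{f,0}}{\mu_g},\qquad\|(y,v)\|_*:=\frac{2L'}{\mu_g}\|y\|+\|v\|,\qquad\rho:=1-\frac1{2\kappa}.$$
The tracker is $w_1=0$, $w_{t+1}=\Psi_{t,x_t}(w_t)$. We use it only as a warm start. The decision moves only when a descent direction has been certified, as follows.

A *check of level $\ell\ge1$ released in round $u$* starts from $w_u$ and applies $\Psi_{u,x_u}$ exactly $\lceil\ell/(2\ln(1/\rho))\rceil$ times, obtaining $w=(y,v)$. With one more query it computes
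$$\widehat\nabla:=\nabla_xf_u(x_u,y)-\nabla^2_{xy}g_u(x_u,y)v,\qquad\delta:=\frac{L_{g,1}}{1-\rho}\|w-\Psi_{u,x_u}(w)\|_*,$$
$$x^+:=\mathcal P_{\mathcal X}(x_u-\gamma\widehat\nabla),\qquad\widehat G:=(x_u-x^+)/\gamma .$$
The check is *accepted* if $\|\widehat G\|>2\delta$ and *rejected* otherwise. It costs at most $c_0\ell$ queries, where $c_0:=2+1/(2\ln(1/\rho))$.

Checks run in several *lanes*. Let $a_0=1$ and $a_i=\exp(2^{i-1})$ for $i\ge1$. There is one lane for each $i$ with $a_i\le Z$. Its period $\tau_i$ is the least power of two that is at least $\psi(a_i)$. Set $B:=\lceil c_0\sum_i2^i/\tau_i\rceil$.

> **Algorithm 1: Multi-Rate Online Bilevel Optimizer**
>
> For $t=1,2,\dots$:
> 1. Output $x_t$.
> 2. In each lane $i$ such that $\tau_i$ divides $t$, release a check of level $2^i$.
> 3. Set $w_{t+1}\leftarrow\Psi_{t,x_t}(w_t)$ and $x_{t+1}\leftarrow x_t$.
> 4. Work on pending checks, lowest lane first, until $B$ queries are spent or none is pending. If a check is accepted, set $x_{t+1}\leftarrow x^+$ and discard all pending checks.

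**Theorem 3.1.** *Suppose Assumptions 2.1–2.3 hold and $I(\psi)<\infty$. Then Algorithm 1 has profile $C\psi$ and makes at most $C(1+I(\psi))$ queries in every round.*

The algorithm keeps access to at most one earlier pair $(f_u,g_u)$ per lane, which is $O(\log\log T)$ pairs when $Z=T$. Alternatively, it can finish each check in its release round. It then queries only the current pair, and has the same bounds on regret and on total queries.

### 3.2 Lower Bound and the Integral Test

The next theorem shows that the integral is necessary, even if only one of the two drift terms is to be discounted.

**Theorem 3.2.** *Let $Z\le T$, let $N\ge1$ be an integer, and let $d_2\ge\max\{256,\,2T+8N\}$. Consider a deterministic algorithm that makes at most $N$ queries on every normalized stream with $V_T=0$. Suppose one of the following holds.*

*(a) On every normalized stream with $E_{2,T}=0$, and for all $z\in[1,Z]$,*
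$$\mathrm{Reg}(T)\le\psi(z)(1+V_T+H_{2,T}/z).$$

*(b) We have $d_1>N+T$, and on every normalized stream, for all $z\in[1,Z]$,*
$$\mathrm{Reg}(T)\le\psi(z)(1+V_T+H_{2,T}+E_{2,T}/z).$$

*Then*
$$N\ge T\Big(\frac{I(\psi)}{240}-6\Big).$$

Profile $\psi$ implies (a). That case holds already for $d_1=1$. Its hard streams have a single upper-level function and a quadratic inner function, of which only the linear term changes.

**Corollary 3.3 (Integral Test).** *Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing, with $\psi(z)/z$ nonincreasing. Deterministic algorithms can attain regret $O(\nu\psi(\zeta))$ with $O(T)$ queries, uniformly in $T$ and in the dimensions, if and only if*
$$\int_1^\infty\frac{dz}{z\psi(z)}<\infty.$$
*In that case $O(1)$ queries in each round suffice, without knowledge of $T$.*

*Proof.* If the integral converges, apply Theorem 3.1 with $Z=\infty$ and $z=\zeta$. Conversely, by (3), such algorithms have a constant multiple of $\psi$ as a profile. Theorem 3.2(a) with $Z=T$ then bounds $\int_1^Tdz/(z\psi(z))$ independently of $T$. ∎

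**Remark 3.4.** Growth of order $\log z\,(\log\log z)^{1+\epsilon}$ passes the test, while $\log z\log\log z$ fails. If an upper bound $Z$ on $\zeta$ is known, the constant profile $\psi\equiv\ln(eZ)$ has $I(\psi)\le1$. The logarithmic bound is therefore attainable at any one prescribed scale. What is impossible is to attain it at all scales at once.

## 4 Online Bilevel Optimization with Randomized Queries

### 4.1 Sampled Online Bilevel Optimizer

The proof of Theorem 3.2 hides variation in rounds that the algorithm will not inspect closely. Random inspection prevents this. The algorithm can then choose one accuracy level per round from two observable quantities: the movement of the tracker and the descent certified so far.

> **Algorithm 2: Sampled Online Bilevel Optimizer**
>
> Input: $K\ge1$. Set $P_0=0$ and $M_1=1$. For $t=1,2,\dots$:
> 1. Output $x_t$. Set $w_{t+1}\leftarrow\Psi_{t,x_t}(w_t)$ and $P_t\leftarrow P_{t-1}+\|w_{t+1}-w_t\|_*^2$.
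> 2. Set $\ell_t\leftarrow1+\ln(1+P_t/M_t)$.
> 3. With probability $\min\{1,K/\ell_t\}$, release and complete a check of level $K+2\ell_t$.
> 4. If a check was accepted, set $x_{t+1}\leftarrow x^+$ and $M_{t+1}\leftarrow M_t+\|\widehat G\|^2$. Otherwise leave both unchanged.

**Theorem 4.1.** *Under Assumptions 2.1–2.3, Algorithm 2 makes at most $CK$ expected queries per round, and*
$$\mathbb E\,\mathrm{Reg}(T)\le C(1+V_T)\Big(1+\frac1K\ln\Big(e+\frac{S_T}{1+V_T}\Big)\Big).$$
*In particular, with $K=1+J(\psi)<\infty$ it has profile $C\psi$.*

### 4.2 Lower Bound and Separation

**Theorem 4.2.** *Let $Z\le T$ and $d_2\ge256+\ln T$. Suppose that, on normalized streams, a randomized algorithm has profile $\psi$ and makes at most $N$ queries in expectation. Then*
$$N\ge T\big(10^{-5}J(\psi)-1\big).$$

All hard streams in Theorems 3.2 and 4.2 have $S_T=O(T)$. Taking $\psi$ constant therefore shows that the $O(T\log T)$ cost of AOBO is optimal in this regime.

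**Remark 4.3.** Let $Z=T\ge3$. Monotonicity of $\psi$ gives $J(\psi)\le I(\psi)$. Integrating $1/\psi(e^\ell)\le\min\{1,J(\psi)/\ell\}$ gives $I(\psi)\le1+J(\psi)\ln\ln T$. Among budgets of at least $T$ queries, randomization thus saves at most a factor $O(\log\log T)$. The profile $\psi(z)=\ln(ez)$ attains this factor, since it has $J\le1$ and $I=\ln(1+\ln T)$.

## 5 Conclusion and Discussion

With $O(T)$ queries, the drift terms in the single-loop bound of [1] cannot be removed, but their effect can be reduced exponentially. The limit is an integral condition for deterministic algorithms and a logarithm for randomized ones.

We have not optimized the dependence on $\kappa$. Our lower bounds let the inner dimension grow with $T$, and they do not settle the case of fixed dimension. We also leave open how many earlier rounds must be stored to attain a given profile under a fixed cap on queries per round.

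## Appendix A: Proofs of Section 3 under Deterministic Queries

Section A.1 analyzes checks, and Section A.2 proves Theorem 3.1. Section A.3 prepares the hard instances, and Section A.4 proves Theorem 3.2.

### A.1 Preliminary Lemmas

Let $\sigma_t^2$ be the contribution of round $t$ to $S_T$. Write
$$\varepsilon_t:=\|w_t-w_t^*(x_t)\|_*,\qquad V(u,t):=\sum_{r=u+1}^t\sup_x|F_r-F_{r-1}|.$$

**Lemma A.1.** *For all $w$ and all $x,x'\in\mathcal X$,*
$$\|\Psi_{t,x}(w)-w_t^*(x)\|_*\le\rho\|w-w_t^*(x)\|_*,\tag{4}$$
$$(1-\rho)\|w-w_t^*(x)\|_*\le\|w-\Psi_{t,x}(w)\|_*\le2\|w-w_t^*(x)\|_*,\tag{5}$$
$$\|w_t^*(x)-w_{t-1}^*(x')\|_*\le C(\sigma_t+\|x-x'\|).\tag{6}$$

*Proof.* Write $(y',v')=\Psi_{t,x}(y,v)$ and $(y^*,v^*)=w_t^*(x)$. The inner Hessian has spectrum in $[\mu_g,L_{g,1}]$, and
$$\|\nabla^2_{yy}g_t(x,y)v^*-\nabla_yf_t(x,y)\|\le L'\|y-y^*\|.$$
Therefore
$$\|y'-y^*\|\le(1-\kappa^{-1})\|y-y^*\|,\qquad\|v'-v^*\|\le(1-\kappa^{-1})\|v-v^*\|+\alpha L'\|y-y^*\|.$$
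Since $\alpha L'=(2L'/\mu_g)/(2\kappa)$, these give (4). The triangle inequality then gives (5).

For (6), the $y$-components differ by at most $\sigma_t+\kappa\|x-x'\|$. Consequently, the Hessians $A,A'$ and the gradients $b,b'$ that define the two $v$-components differ by at most $C(\sigma_t+\|x-x'\|)$. Now use
$$\|A^{-1}b-A'^{-1}b'\|\le\frac{\|b-b'\|}{\mu_g}+\frac{L_{f,0}\|A-A'\|}{\mu_g^2}.\qquad∎$$

**Lemma A.2.** *For $u\le t$ and $x\in\mathcal X$,*
$$\|G_t(x)\|^2\le5\|G_u(x)\|^2+8V(u,t)/\gamma.$$

*Proof.* Let $p=x-\gamma G_u(x)$, $q=x-\gamma G_t(x)$ and $h=F_t-F_u$. The function $h$ is $2L_F$-smooth, and $|h|\le V(u,t)$ on $\mathcal X$. Firm nonexpansiveness of the projection gives
$$\|p-q\|^2\le\gamma\langle\nabla h(x),p-q\rangle\le2\gamma V(u,t)+\gamma L_F\big(\|p-x\|^2+\|q-x\|^2\big).$$
Insert this into $\|q-x\|^2\le2\|p-q\|^2+2\|p-x\|^2$ and use $\gamma L_F\le1/4$. The result is $\|q-x\|^2\le5\|p-x\|^2+8\gamma V(u,t)$. ∎

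**Lemma A.3.** *Consider a completed check of level $\ell$ released in round $u$. If it is rejected, then $\|G_u(x_u)\|^2\le Ce^{-\ell}\varepsilon_u^2$. If it is accepted, then with $D:=\|\widehat G\|^2$,*
$$\tfrac14D\le\|G_u(x_u)\|^2\le\tfrac94D,\qquad\|G_u(x^+)\|^2\le16D,\qquad F_u(x^+)\le F_u(x_u)-\tfrac\gamma4D.$$

*Proof.* Let $w^*=(y^*,v^*)=w_u^*(x_u)$. By Assumption 2.2 and (5),
$$\|\widehat\nabla-\nabla F_u(x_u)\|\le L'\|y-y^*\|+L_{g,1}\|v-v^*\|\le L_{g,1}\|w-w^*\|_*\le\delta.$$
Hence $\|\widehat G-G_u(x_u)\|\le\delta$. Also $\delta^2\le Ce^{-\ell}\varepsilon_u^2$ by (4) and (5). A rejection implies $\|G_u(x_u)\|\le3\delta$, which proves the first claim.

An acceptance implies $\delta<\sqrt D/2$, which gives the two-sided bound. The map $G_u$ is $(2/\gamma+L_F)$-Lipschitz, so $\|G_u(x^+)\|\le(\frac32+\frac94)\sqrt D\le4\sqrt D$. Finally, the projection inequality gives $\langle\widehat\nabla,x^+-x_u\rangle\le-\gamma D$. Thus
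$$F_u(x^+)-F_u(x_u)\le-\gamma D+\gamma\delta\sqrt D+\tfrac12L_F\gamma^2D\le-\tfrac\gamma4D.\qquad∎$$

Number the accepted checks in order. Say that check $k$ is released in round $u_k$ and accepted in round $t_k$, with value $D_k=\|\widehat G\|^2$. In both algorithms,
$$u_k\le t_k<u_{k+1},\qquad x_{u_k}=x_{t_k},\qquad x_{t_k+1}=x_{u_{k+1}}.\tag{7}$$

**Lemma A.4.** *Every run of either algorithm satisfies $\sum_kD_k\le C\nu$ and $\sum_{t\le T}\varepsilon_t^2\le C(\nu+S_T)$.*

*Proof.* Sum the descent inequalities of Lemma A.3. By (7), they telescope up to the changes of the objective:
$$\frac\gamma4\sum_kD_k\le2Q+\sum_{k\ge2}V(u_{k-1},u_k)\le2Q+V_T.$$
In particular, $\sum_t\|x_{t+1}-x_t\|^2=\gamma^2\sum_kD_k\le C\nu$. By (4) and (6),
$$\varepsilon_{t+1}\le\rho\varepsilon_t+C(\sigma_{t+1}+\|x_{t+1}-x_t\|).$$
Minkowski's inequality yields $(1-\rho)(\sum_t\varepsilon_t^2)^{1/2}\le\varepsilon_1+C\sqrt{S_T}+C\sqrt\nu$. Since $\varepsilon_1\le C$, the second bound follows. ∎

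### A.2 Proof of Theorem 3.1

**Step 1: The query count.** For a lane $i\ge2$, monotonicity of $\psi$ gives
$$\frac{2^i}{\tau_i}\le4\int_{2^{i-2}}^{2^{i-1}}\frac{d\ell}{\psi(e^\ell)}.$$
Hence $\sum_i2^i/\tau_i\le3+4I(\psi)$, and each round uses at most $B+1\le C(1+I(\psi))$ queries. Convergence of the sum also shows that only finitely many lanes have started by any given round.

**Step 2: The deadlines.** We claim that a check released in lane $i$ in round $u$ is completed or discarded by the end of round $u+\tau_i-1$. We use induction on $i$, and then on $u$.

The periods are nondecreasing powers of two. The interval $[u,u+\tau_i-1]$ is therefore a union of periods of each lower lane. By the induction hypothesis, no check from a lane $i'\le i$ is carried into this interval. The checks released in those lanes during the interval need at most
$$\sum_{i'\le i}c_02^{i'}\frac{\tau_i}{\tau_{i'}}\le B\tau_i$$
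queries. If our check were still pending at the end, all $B\tau_i$ available queries would have gone to these checks. They would then all be complete, a contradiction.

**Step 3: The regret.** Fix $z\in[1,Z]$ and let $i$ be the largest index with $a_i\le z$. Then $\tau:=\tau_i\le2\psi(z)$ and $\exp(-2^i)\le1/z$. Rounds $t<2\tau$ contribute at most $C\tau$, since $\|G_t\|\le\|\nabla F_t\|\le C$.

For $t\ge2\tau$, let $u=u(t):=\tau(\lfloor t/\tau\rfloor-1)$, so that $\tau\le t-u<2\tau$. There are two cases.

If no check is accepted in rounds $u,\dots,t-1$, then $x_t=x_u$. By Step 2, the lane-$i$ check released in round $u$ was completed and rejected. Lemmas A.2 and A.3 give
$$\|G_t(x_t)\|^2\le C\big(\varepsilon_u^2/z+V(u,t)\big).$$

Otherwise, let $k$ be the last check accepted before round $t$. Then $u\le t_k<t$, and $x_t$ is the point proposed by that check. The same lemmas give
$$\|G_t(x_t)\|^2\le C\big(D_k+V(u_k,t_k)+V(u,t)\big).$$

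Now sum over $t$. Each value of $u$ is used at most $\tau$ times, and each $k$ at most $2\tau$ times. Each summand of $V_T$ occurs in $V(u(t),t)$ for at most $2\tau$ values of $t$. The intervals $[u_k,t_k]$ are disjoint by (7). With Lemma A.4, we obtain
$$\mathrm{Reg}(T)\le C\tau\Big(1+V_T+\sum_kD_k+\frac1z\sum_t\varepsilon_t^2\Big)\le C\psi(z)\Big(\nu+\frac{S_T}z\Big).$$

The variant that completes checks immediately also satisfies (7) and the deadlines, so Step 3 applies to it. Its checks cost at most $\sum_ic_02^i\lfloor T/\tau_i\rfloor\le BT$ queries in total. ∎

### A.3 Lemmas for the Hard Instances

Let $b_1,\dots,b_d$ be the standard basis of $\mathbb R^d$. Let $\Gamma$ be a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $1/d$ off the diagonal and $2/d$ on it. Put $A=4I_d+\Gamma$. We use two standard estimates, from [19, Theorem II.11] and [20, Lemma 1] respectively:
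$$\Pr(\|\Gamma\|>3)\le2e^{-d/4},\qquad\Pr(\chi_k^2<k/2)\le e^{-k/16}.\tag{8}$$

**Lemma A.5.** *Let $d\ge\max\{256,\,2m+4n\}$. Suppose a deterministic procedure adaptively requests at most $n$ products $Aq$, and let $\mathcal Q$ be the span of its query vectors. With probability at least $0.9$,*
$$I_d\preceq A\preceq7I_d\qquad\text{and}\qquad\prod_{t=1}^m\operatorname{dist}(b_t,A\mathcal Q)\ge14^{-n}.$$

*Proof.* Additional queries can only decrease the distances. By Gram–Schmidt, we may therefore assume that there are exactly $n$ orthonormal queries $q_1,\dots,q_n$.

Conditionally on the first $i-1$ answers, the compression of $\Gamma$ to $\{q_1,\dots,q_{i-1}\}^\perp$ has the same law as the compression of an independent copy [11]. This follows by induction. Rotate the remaining space so that the next query is a coordinate vector. Its answer reveals one row and column, and these are independent of the remaining principal submatrix.

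Let
$$U_i:=\operatorname{span}\{b_1,\dots,b_m,\ q_1,\dots,q_i,\ Aq_1,\dots,Aq_{i-1}\}.$$
This space is determined by the first $i-1$ answers and has dimension at most $d/2$. Conditionally on those answers, the projection of $Aq_i$ onto $U_i^\perp$ is a centered isotropic Gaussian with variance $1/d$ per coordinate. By (8), its norm is below $1/2$ with probability at most $e^{-d/32}$.

Since $(d/4)e^{-d/32}+2e^{-d/4}<0.1$, with probability at least $0.9$ we have $\|\Gamma\|\le3$ and $\operatorname{dist}(Aq_i,U_i)\ge1/2$ for every $i$. On this event, consider the $(m+n)$-dimensional volume of the parallelepiped spanned by $b_1,\dots,b_m,Aq_1,\dots,Aq_n$.

Orthogonalizing in the listed order shows that the volume is at least $2^{-n}$. Orthogonalizing the vectors $Aq_i$ first shows that it is at most $7^n\prod_t\operatorname{dist}(b_t,A\mathcal Q)$. Comparing the two bounds proves the lemma. ∎

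Let $\chi(y)=\max\{0,1-\|y\|^2\}^2$. For $0<s\le1$, a phase $\theta$ and a center $c$, define
$$\phi_{s,\theta,c}(x,y):=s^2\cos\big([x]_1/s+\theta\big)\,\chi\big((y-c)/s\big).$$

**Lemma A.6.** *The function $\phi=\phi_{s,\theta,c}$ and its gradient vanish when $\|y-c\|\ge s$. Moreover, $|\phi|\le s^2$, $\|\nabla_y\phi\|\le2s$, $\|\nabla\phi\|\le3s$, and $\nabla\phi$ is $10$-Lipschitz. The same four bounds hold for a finite sum of such functions whose centers are more than $2s$ apart. For every $x$,*
$$\frac12\sum_{\theta\in\{0,\pi/2\}}\|\nabla_x\phi_{s,\theta,c}(x,c)\|^2=\frac{s^2}2.\tag{9}$$

*Proof.* In the unit ball, $\nabla\chi=-4(1-\|y\|^2)y$ and $\nabla^2\chi=-4(1-\|y\|^2)I_d+8yy^\top$. Their norms are at most $2$ and $8$, and $\nabla\chi$ vanishes on the boundary. This gives the bounds on $\phi$ and its gradient.

The gradient of $\phi$ is continuous. Inside the support, the $xx$, $xy$ and $yy$ blocks of the Hessian have norms at most $1$, $2$ and $8$, so the Hessian has norm at most $10$. Integrating piecewise along segments gives the Lipschitz bound, also for sums with disjoint supports. Identity (9) is $\sin^2+\cos^2=1$. ∎

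### A.4 Proof of Theorem 3.2

We run the algorithm once, on a stream with $F_t\equiv0$. For each scale we then construct another stream that produces the same answers. The regret guarantees at all scales thus constrain a single run.

**Step 1: The reference stream.** With $d=d_2$ and $A$ as in Section A.3, take
$$\text{(a)}\quad f_t=0,\quad g_t=\tfrac12y^\top Ay-\langle b_t,y\rangle;\qquad\qquad\text{(b)}\quad f_t=\langle b_t,y\rangle,\quad g_t=\tfrac12y^\top Ay.$$
A query $(u,x,y,v)$ can be answered from the two products $Ay$ and $Av$. Truncate the algorithm after $N$ queries and apply Lemma A.5 with $m=T$ and $n=2N$. Fix a matrix $A$ for which its conclusions hold. The reference stream is then normalized and has $V_T=0$, so the truncation has no effect.

Let $\mathcal Q$ be the span of all queried vectors $y$ and $v$. Define
$$r_t:=\operatorname{dist}(b_t,A\mathcal Q)\in(0,1],\qquad R_j:=\{t:r_t<2^{-j}\}.$$
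Informally, $R_j$ is the set of rounds whose subproblem was solved to $j$ bits. Lemma A.5 gives
$$\sum_{j\ge1}|R_j|\le\sum_{t=1}^T\log_2\frac1{r_t}\le2N\log_214\le8N.\tag{10}$$
Since $\|A\|\le7$, we also have
$$\operatorname{dist}(A^{-1}b_t,\mathcal Q)\ge2^{-j}/7\qquad(t\notin R_j).\tag{11}$$

Fix $j\ge1$ with $z_j:=256^j\le Z$, and put $s:=8^{-j}/7$. Steps 2 and 3 construct, for the respective case, a normalized stream that gives the reference answer to every query of the run. The deterministic algorithm therefore makes the same decisions on it. The stream will satisfy
$$V_T\le2|R_j|s^2,\qquad\mathrm{Reg}(T)\ge\tfrac12(T-|R_j|)s^2.\tag{12}$$

**Step 2: The hidden stream in case (a).** Keep $g_t$, so that $y_t^*=A^{-1}b_t$. In every round use the same upper-level function
$$f:=\sum_{t\notin R_j}\phi_{s,\theta,A^{-1}b_t}.$$
The points $A^{-1}b_1,\dots,A^{-1}b_T$ are at mutual distance at least $\sqrt2/7>2s$. By Lemma A.6, the stream is normalized. It has $E_{2,T}=0$ and $H_{2,T}\le2T$. By (11), $f$ and $\nabla f$ vanish at every queried point, so the answers are unchanged.

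We have $F_t=0$ for $t\in R_j$, and $F_t(x)=s^2\cos([x]_1/s+\theta)$ otherwise. The objective changes at most $2|R_j|$ times, each time by $s^2$ in supremum norm. This proves the variation bound in (12). The decisions do not depend on $\theta$, so by (9) one of $\theta\in\{0,\pi/2\}$ gives the regret bound.

**Step 3: The hidden stream in case (b).** Since $d_1>N+T$, there is a unit vector $\omega$ orthogonal to all queried points $x$ and to all decisions $x_t$. Put $\xi:=\langle\omega,x\rangle$ and $a:=4^{-j}$.

For $t\notin R_j$, let $\pi_t$ be the projection of $A^{-1}b_t$ onto $\mathcal Q^\perp$, and let $p_t:=s\pi_t/\|\pi_t\|^2$. By (11),
$$p_t\perp\mathcal Q,\qquad\|p_t\|\le a,\qquad\langle A^{-1}b_t,p_t\rangle=s.$$
Keep the reference pair for $t\in R_j$. For $t\notin R_j$, use
$$g_t=\tfrac12y^\top Ay-a\sin(\xi/a)\langle p_t,y\rangle,\qquad f_t=\langle b_t,y\rangle+s^2\sin(\xi/s)-sa\sin(\xi/a).$$
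In these rounds,
$$y_t^*(x)=a\sin(\xi/a)A^{-1}p_t,\qquad F_t(x)=s^2\sin(\xi/s).$$

The stream is normalized. Indeed, $\nabla^2_{yy}g_t=A$, the map $\nabla_yg_t$ is $8$-Lipschitz, and $\nabla^2_{xy}g_t=-\cos(\xi/a)\,\omega p_t^\top$ is $1$-Lipschitz. Since $s\le a$, both $f_t$ and $\nabla f_t$ are $2$-Lipschitz. Also $\|y_t^*\|\le a^2$ and $\nabla_yf_t=b_t$, which give
$$H_{2,T}\le4Ta^4=4T/z_j,\qquad E_{2,T}\le2T.$$

At every query of the run, $\xi=0$ and $\langle p_t,y\rangle=\langle p_t,v\rangle=0$. The term added to $g_t$ therefore contributes nothing to its value, its gradient or the two returned products. The term added to $f_t$ has value $0$ and gradient $(s-s)\omega=0$ there. So the answers are unchanged.

Finally, $\|\nabla F_t(x_t)\|=s$ for $t\notin R_j$, and the objective changes at most $2|R_j|$ times, each time by $s^2$. This proves (12).

**Step 4: Summing over the scales.** Apply the assumed guarantee with $z=z_j$ to the hidden stream. In both cases the drift terms in the guarantee total at most $6T/z_j$. Also $1\le T/z_j$. Hence
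$$\tfrac12(T-|R_j|)s^2\le\psi(z_j)\big(2|R_j|s^2+7T/z_j\big).$$
Using $z_js^2=4^j/49$ and $\psi\ge1$, we obtain
$$\frac T{\psi(z_j)}\le5|R_j|+686\cdot4^{-j}\,T.$$
All the sets $R_j$ come from the same run. We may therefore sum over $j$ and apply (10):
$$\sum_{j\ge1:\ z_j\le Z}\frac1{\psi(z_j)}\le\frac{40N}T+229.$$
By monotonicity of $\psi$,
$$I(\psi)\le(\ln256)\Big(1+\sum_{j\ge1:\ z_j\le Z}\frac1{\psi(z_j)}\Big)\le6\Big(230+\frac{40N}T\Big).$$
Rearranging gives $N\ge T(I(\psi)/240-6)$. ∎

## Appendix B: Proofs of Section 4 under Randomized Queries

### B.1 Proof of Theorem 4.1

Let $p_t=\min\{1,K/\ell_t\}$. The conditional expected cost of round $t$ is at most $1+p_tc_0(K+2\ell_t)\le1+3c_0K$.

Write $\beta_t:=P_t-P_{t-1}$ and $\Delta_t:=M_{t+1}-M_t$. By (5), $(1-\rho)^2\varepsilon_t^2\le\beta_t\le4\varepsilon_t^2$. Lemma A.4 then provides a constant $C_1$ such that, on every run,
$$M_{T+1}\le\bar M:=C_1\nu,\qquad P_T\le\bar P:=C_1(\nu+S_T).$$

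If a check is made in round $t$, Lemma A.3 gives
$$\|G_t(x_t)\|^2\le C\big(\Delta_t+e^{-K-2\ell_t}\beta_t\big).$$
Both $G_t(x_t)$ and $p_t$ are determined before the coin of round $t$ is tossed. Hence
$$\mathbb E\|G_t(x_t)\|^2=\mathbb E\big[\mathbf 1\{\text{check in round }t\}\,\|G_t(x_t)\|^2/p_t\big].$$
Since $1/p_t\le1+\ell_t/K\le e^{\ell_t}$ and $e^{-K}\le1/K$, we obtain
$$\mathbb E\,\mathrm{Reg}(T)\le C\bar M+\frac CK\,\mathbb E\sum_t\big(\ell_t\Delta_t+e^{-\ell_t}\beta_t\big).\tag{13}$$

We bound both sums on every run. From $e^{-\ell_t}\le\bar M/(\bar M+P_t)$,
$$\sum_te^{-\ell_t}\beta_t\le\int_0^{\bar P}\frac{\bar M\,dp}{\bar M+p}=\bar M\ln(1+\bar P/\bar M).$$
Next, Lemma A.3 gives $\Delta_t\le4\|G_t(x_t)\|^2\le C$. As $M_t\ge1$, we have $M_{t+1}\le C_2M_t$ for a constant $C_2$. Thus $\ell_t\le1+\ln(1+C_2\bar P/r)$ for every $r\in[M_t,M_{t+1}]$, and
$$\sum_t\ell_t\Delta_t\le\int_0^{\bar M}\big(1+\ln(1+C_2\bar P/r)\big)\,dr\le\bar M\big(2+\ln(1+C_2\bar P/\bar M)\big).$$
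Substituting into (13), with $\bar P/\bar M=1+S_T/\nu$, proves the regret bound.

For the last claim, let $z\in[1,Z]$ and $K=1+J(\psi)$. Then $\ln(e+S_T/\nu)\le\ln z+1+S_T/(z\nu)$ and $(\ln z)/K\le\psi(z)$. The regret bound is therefore at most $3C\psi(z)(\nu+S_T/z)$. ∎

### B.2 Proof of Theorem 4.2

Fix $z\in[1,Z]$. It suffices to prove
$$N\ge T\big(10^{-5}(\ln z)/\psi(z)-1\big).\tag{14}$$
This is trivial if $\ln z<30$. Otherwise put
$$n:=\lfloor(\ln z)/30\rfloor,\qquad s:=14^{-2n}/7,\qquad m:=\lfloor4N/n\rfloor+1.$$
Then $n\ge(\ln z)/60$ and $s^2\ge e^{-15n}\ge z^{-1/2}$. If $m>T$, then $N\ge nT/4$ and (14) follows. So assume $m\le T$.

**Step 1: The random stream.** Split the rounds into $m$ consecutive blocks, each of length at least $\tau:=\lfloor T/m\rfloor\ge T/(2m)$. For block $k$, draw $A_k$ as in Section A.3, conditioned on $I_d\preceq A_k\preceq7I_d$. Draw $\theta_k$ uniformly from $\{0,\pi/2\}$. All draws are independent. Throughout block $k$, use
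$$g_t=\tfrac12y^\top A_ky-\langle b_1,y\rangle,\qquad f_t=\phi_{s,\theta_k,A_k^{-1}b_1}.$$
Every realization is normalized. It satisfies $V_T\le2ms^2$ and $S_T\le(4+36+16s^2)m\le41m$.

**Step 2: One block.** Let $N_k$ count the queries made during block $k$ to rounds of that block, and let $\mathrm{Reg}_k$ be the regret incurred in it. Condition on the random seed and on all earlier blocks.

Consider a reference run in which the upper-level function of block $k$ is replaced by $0$. Stop it at the end of the block, or just before its $(n+1)$-st query to the block, whichever comes first. It uses at most $2n$ products with $A_k$ and does not depend on $\theta_k$.

Apply Lemma A.5 with one right-hand side. The event in that lemma includes the spectral condition, so conditioning on the latter does not reduce its probability. With probability at least $0.9$ over $A_k$, every point $y$ at which the reference run queries this block is at distance at least $s$ from $A_k^{-1}b_1$.

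On this event, for both values of $\theta_k$, the true run agrees with the reference run until the latter stops. So either $N_k>n$ for both values, or the decisions in the block do not depend on $\theta_k$. In the second case, (9) shows that $\mathrm{Reg}_k$ averages at least $\tau s^2/2$ over $\theta_k$. Therefore
$$\frac{\mathbb EN_k}n+\frac{2\,\mathbb E\,\mathrm{Reg}_k}{\tau s^2}\ge0.9.$$

**Step 3: Summing over the blocks.** Since $\sum_k\mathbb EN_k/n\le N/n<m/4$,
$$\mathbb E\,\mathrm{Reg}(T)\ge0.65\,m\tau s^2/2\ge Ts^2/8.$$
The profile bounds the left side by $\psi(z)(1+2ms^2+41m/z)$. Divide by $s^2\psi(z)$, and use $s^{-2}\le\sqrt z\le\sqrt T$ and $zs^2\ge1$:
$$\frac T{8\psi(z)}\le\sqrt T+43m\le44\sqrt T+\frac{172N}n.$$
Since $(\ln z)/60\le n\le\sqrt T$, it follows that
$$N\ge\frac{T\ln z}{82560\,\psi(z)}-T.$$
This proves (14). ∎
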